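# The information cost of stabilizing the forecast–assimilation process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations can keep a wrongly initialized optimal filter within bounded Wasserstein distance of the correct one, even when the dynamics is unstable. We ask how much information they must carry to do so. For scalar diffusions with additive noise and $C^1$ Lipschitz drift, and for regular priors with increasing density ratio, we prove that each nat lowers the expected log-distance by at most two, whatever the sensor. We then consider linear signals with a Gaussian initial law and log-Lipschitz errors in the prior. For a noisy scalar signal with growth rate $a$, the least stabilizing information rate is exactly $a/2$, half of what tracking requires. A fixed sensor with square-root growth attains it. For hyperbolic signals in any dimension, the threshold is half the sum of the unstable growth rates, provided the model is noise-free or the sensors are linear, possibly time-dependent, and see only the unstable modes. Some such proviso is needed: in noisy examples, time-dependent sensors that also see the stable modes succeed at an arbitrarily small fraction of this sum.

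> Data assimilation is expected to do two things for an unstable model. It should locate the true state, and it should make the analysis insensitive to the first guess. The information needed for the first task is given by the data-rate theorems of control theory. Crisan and Ghil [1] gave the second task a precise meaning in terms of the Wasserstein distance, and solved it under hypotheses that also guarantee the first. The present paper separates the two tasks and shows that the second has its own, lower, information threshold.

## I. Introduction and motivation

### A. Stabilization and tracking

The forecast–assimilation (FA) process $\pi_t$ is the conditional law of a signal $X_t$ given the observations up to time $t$. Let $\pi^\mu_t$ be the process computed from the same data but from a wrong initial law $\mu$. For unstable dynamics, the two pure forecasts may separate exponentially fast. Crisan and Ghil [1] found conditions under which, nevertheless,
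$$\sup_{t\ge0}\mathbb E\,W_2(\pi^\mu_t,\pi_t)<\infty. \tag{1}$$
One of their conditions is that the posterior covariances have bounded moments, so that the filter *tracks* the signal.

Property (1) itself does not mention tracking, and two very broad distributions can be close in $W_2$. This raises our question: **what is the least information rate at which observations can enforce (1)?**

### B. The scalar Kalman–Bucy filter as a guide

Consider the Gaussian model
$$dX=aX\,dt+\sigma\,dV,\qquad dY=H_tX\,dt+dW,\qquad a>0,$$
with posterior variance $P_t$. The mutual information $I_t$ between signal and observations grows at the rate $P_tH_t^2/2$. An error in the initial mean is multiplied by a factor $\Psi_t$ with logarithmic derivative $a-P_tH_t^2$. Together with the Riccati equation, this gives
$$\Psi_t=e^{at-2I_t},\qquad \sqrt{P_t/P_0}\ \ge\ e^{at-I_t}. \tag{2}$$
Thus tracking needs $a$ nats per unit time, while a suitably fading gain keeps $\Psi_t$ bounded with $a/2$.

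Formula (2) depends on Gaussianity. A nonlinear sensor can produce multimodal posteriors and might erase the initial law far more cheaply. We prove that in one dimension it cannot, even for nonlinear dynamics, and that a time-independent sensor attains the rate $a/2$. In higher dimension a cheaper mechanism does exist, and it uses the stable modes.

## II. Mathematical framework

### A. Prior results

The related literature falls into four groups.

- *Sufficient conditions for forgetting.* These include mixing [2], observability [3], log-concavity [4] and detectability [5]. For detectable linear models, Nguyen and Park [6] recently proved exponential convergence in $W_2$ from non-Gaussian initial laws. Such results bound the distance from above for a given sensor, whereas our question also needs a lower bound valid for all sensors.

- *Data-rate theorems.* Bounded estimation error for a linear signal requires an information rate of at least $\mathcal H$, the sum of the unstable growth rates [7, 8]. Li et al. [9] prove this in discrete time for arbitrary observation laws. For linear signals, the covariance hypothesis of [1] therefore already costs $\mathcal H$, and so does detectability.

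- *Information balances.* Duncan [10] expressed $I_t$ through the filtering error. Mayer-Wolf and Zakai [11] and Mitter and Newton [12] studied how the filter stores and dissipates information. The identity in (2) is an immediate consequence of this classical theory.

- *Static sensitivity to the prior.* Ley, Reinert and Swan [13] express the Wasserstein distance between two scalar posteriors through a Stein kernel. In their examples the prior's effect scales like the posterior variance rather than the standard deviation. This is the static origin of the factor two in (2).

To our knowledge, the information threshold for (1) has not been studied.

### B. The setting

Let
$$dX_t=f(X_t)\,dt+\sigma\,dV_t,\qquad dY_t=h(t,X_t)\,dt+dW_t,\qquad Y_0=0.$$
Here $X_t\in\mathbb R^d$, $f$ is Lipschitz and $\sigma$ is constant. The initial state $X_0\sim\pi_0$ and the standard Brownian motions $V,W$ are independent.

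A *sensor* is any Borel map $h$, with values in any $\mathbb R^n$, such that $\mathbb E\int_0^t|h(s,X_s)|^2ds<\infty$ for all $t$. It is *linear* if $h(t,x)=H_tx$. Write $\mathcal Y_t$ for the observation filtration and $h_s=h(s,X_s)$. Duncan's theorem [10] states that
$$I_t:=I(X_{[0,t]};Y_{[0,t]})=\tfrac12\,\mathbb E\int_0^t\big|h_s-\mathbb E[h_s|\mathcal Y_s]\big|^2ds. \tag{3}$$
The formula holds for every finite-energy input independent of $W$. Replacing $\mathbb E[h_s|\mathcal Y_s]$ by another adapted estimate gives an upper bound.

For $\mu=\theta\pi_0$ with $\theta>0$, Bayes' formula gives
$$\pi_t^\mu(\varphi)=\frac{\mathbb E[\theta(X_0)\varphi(X_t)|\mathcal Y_t]}{\mathbb E[\theta(X_0)|\mathcal Y_t]},\qquad
\hat\pi^\mu_t-\hat\pi_t=\frac{\operatorname{Cov}(X_t,\theta(X_0)|\mathcal Y_t)}{\mathbb E[\theta(X_0)|\mathcal Y_t]}, \tag{4}$$
where a hat denotes the mean. Recall that $|\hat\pi^\mu_t-\hat\pi_t|\le W_1\le W_2$.

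Let $\mathcal M$ be the set of laws $\mu=\theta\pi_0$ with finite second moment and Lipschitz $\log\theta$. If $\pi_0$ is a nondegenerate Gaussian, then $\mathcal M$ contains all its translates. A sensor **stabilizes** if (1) holds for every $\mu\in\mathcal M$. Its **rate** is $\limsup_{t\to\infty}I_t/t$.

Differential entropy is denoted by $\operatorname{Ent}$. Constants $C$ do not depend on $t$.

## III. Main results

The first theorem extends the identity in (2), as an inequality, to nonlinear drifts and arbitrary sensors.

**Theorem 1.** *Let $d=1$, $\sigma>0$, and let $f\in C^1$ have bounded derivative. Suppose that $\pi_0$ has a continuous positive density, finite variance and finite entropy. Let $\mu=\theta\pi_0$, where $\theta\in C^1\cap L^2(\pi_0)$, $\theta'>0$ and $\log\theta'\in L^1(\pi_0)$. Then, for every sensor and every $t$,*
$$\mathbb E\log W_1(\pi^\mu_t,\pi_t)\ \ge\ \Lambda_t-2I_t+c_0, \tag{5}$$
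*where*
$$\Lambda_t=\int_0^t\mathbb Ef'(X_s)\,ds,\qquad c_0=2\operatorname{Ent}(X_0)-\log(2\pi e)+\mathbb E\log\theta'(X_0).$$

The ratio $\Lambda_t/t$ is the mean finite-time Lyapunov exponent of the signal. The inequality is sharp. For any linear drift and linear sensor, with $\pi_0=\mathcal N(0,1)$ and $\mu=\mathcal N(m,1)$, $m>0$, the two sides differ by exactly $m^2/2$ at all times.

**Corollary.** *For $f,\sigma,\pi_0$ as in Theorem 1, every stabilizing sensor satisfies $I_t\ge\Lambda_t/2-C$. If $f(x)=ax+\tilde f(x)$, with $a>0$ and $\tilde f\in C^2_b$, then $\liminf I_t/t\ge a/2$.*

The proof, in Appendix II.B, follows the slope of $x\mapsto\mathbb E[\theta(X_0)|X_t=x,\mathcal Y_t]$. Its expected logarithm plus twice the posterior entropy cannot decrease when model noise is added. An observation lowers this sum by exactly twice the information it carries.

**Remark 1.** Theorem 1 also applies to stationary signals. By (3), the mean forgetting exponent of the filter is then at least $\pi_0(f')$ minus the long-run mean-square error in estimating $h_s$.

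The next theorem shows that a fixed Lipschitz sensor attains the bound. Put $\langle x\rangle=(1+x^2)^{1/2}$.

**Theorem 2.** *Let $d=1$, $f(x)=ax$, $a,\sigma>0$ and $\pi_0=\mathcal N(0,1)$. Let $h(x)=x\langle x\rangle^{\gamma-1}$ with $0<\gamma<2/3$. Then, for all $t$:*

1. *$|I_t-\gamma at|\le C$.*
2. *For every $\mu\in\mathcal M$, $\ \mathbb E\,W_2(\pi^\mu_t,\pi_t)\le C_\mu e^{(1-2\gamma)at}$. If $\mu$ also satisfies the hypotheses of Theorem 1, a lower bound of the same order holds.*
3. *$\mathbb E\operatorname{Var}(X_t|\mathcal Y_t)\ge C^{-1}e^{2(1-\gamma)at}$.*

*In particular, the least rate of a stabilizing sensor for this signal is $a/2$, and $\gamma=1/2$ attains it.*

The posteriors here are not Gaussian. In Appendix II.C we compare both with one Gaussian law built from the data, using integration by parts on path space.

**Remark 2.** At $\gamma=1/2$ the expected distance is bounded but need not tend to zero, so the boundedness asserted in (1) can be the exact behavior of an FA process. For $1/2<\gamma<2/3$ the two filters merge exponentially fast in expected $W_2$, while the estimation error grows exponentially.

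Now let $f(x)=Fx$ in any dimension. Let $U_t$ be the spectral projection of $X_t$ onto the unstable subspace of $F$. Let $\mathcal H$ be the sum of the positive real parts of the eigenvalues of $F$, counted with multiplicity.

**Theorem 3.** *Suppose that $F$ has no eigenvalue on the imaginary axis, $\mathcal H>0$, and $\pi_0$ is a nondegenerate Gaussian.*

1. *For every $\varepsilon>0$, some linear sensor of the form $H_tU_t$ stabilizes at a rate below $\mathcal H/2+\varepsilon$.*
2. *Every stabilizing sensor of that form satisfies $I_t\ge\mathcal Ht/2-C$.*
3. *If $\sigma=0$, every stabilizing sensor, linear or not, satisfies $I_t\ge\mathcal Ht/2-C$.*

One might expect $\mathcal H/2$ to be the answer in general. In fact no fixed fraction of $\mathcal H$ is a universal lower bound.

**Theorem 4.** *Let $k\ge2$ and $b=2^{k+1}$. Let the signal consist of $k$ independent copies of*
$$du=u\,dt+dV^1,\qquad dv=-bv\,dt+dV^2,\qquad (u_0,v_0)\sim\mathcal N\big(0,\operatorname{diag}(1,\tfrac1{2b})\big),$$
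*so that $\mathcal H=k$. There is a stabilizing linear sensor with*
$$I_t\le 2t+O(\log t).$$
*For this sensor, $W_2(\pi_t^\mu,\pi_t)\to0$ for every $\mu\in\mathcal M$, uniformly in the observations.*

The sensor looks at each pair in rare bursts. A burst rotates the initialization error from $u$ into $v$, where the dynamics destroys it at no further cost. The pairs take turns, so that the total cost stays low at all times. Theorems 3 and 4 are proved in Appendices II.D and II.E.

## IV. Conclusions and further work

### A. Summary

The table gives the infimum of the rates of stabilizing sensors, under the hypotheses stated above.

| Signal | Sensors allowed | Infimum of rates |
|---|---|---|
| Scalar, $f=ax+\tilde f$ | all | at least $a/2$ |
| Scalar, $f=ax$ | all, or time-independent only | $a/2$, attained |
| Hyperbolic linear, noise-free | all | $\mathcal H/2$ |
| Hyperbolic linear | linear, unstable modes only | $\mathcal H/2$ |
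| Signal of Theorem 4 | linear | at most $2\mathcal H/k$ |

### B. Discussion

*Agreement and accuracy.* Theorem 2 shows that analyses started from different first guesses can converge to one another while all of them lose the true state. This happens for the exact filter with a correct model. Agreement between such runs is therefore no evidence of tracking.

*The role of the stable modes.* Assimilation in the unstable subspace [14] concentrates the effort on the growing modes. For $k\ge5$, Theorems 3 and 4 show that a linear sensor restricted to these modes needs strictly more information to achieve (1) than one that also sees the damped modes.

*Open cases.* We have not determined the threshold for noisy multidimensional signals with arbitrary sensors. Nor have we proved that $a/2$ is attained for nonlinear drifts. The restriction $\gamma<2/3$ in Theorem 2 comes from our moment estimates.

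## Appendix I. Linear sensors

Let $f(x)=Fx$, $h=H_tx$, $\Sigma=\sigma\sigma^\top$, and let $\pi_0$ be Gaussian with covariance $P_0\succ0$. The Riccati equation for the posterior precision $J_t=P_t^{-1}$ reads
$$H^\top H=\dot J+JF+F^\top J+J\Sigma J. \tag{6}$$
Call a continuous, piecewise $C^1$, positive definite curve $J$ starting at $P_0^{-1}$ *admissible* if the right side of (6) is positive semidefinite. Taking its square root as $H_t$ realizes any admissible curve by a sensor.

Let $\dot\Psi=(F-PH^\top H)\Psi$ with $\Psi_0=\mathrm{Id}$. The error $X_t-\hat\pi_t$ is independent of $\mathcal Y_t$, and equals $\Psi_t(X_0-\hat\pi_0)$ plus Wiener integrals. Also $2\dot I=\operatorname{tr}(PH^\top H)$ by (3). Hence
$$\operatorname{Cov}(X_t,X_0|\mathcal Y_t)=\Psi_tP_0,\qquad \det\Psi_t=e^{t\operatorname{tr}F-2I_t}. \tag{7}$$
Substituting (6) gives
$$\frac d{dt}(J\Psi)=-(F^\top+J\Sigma)J\Psi,\qquad 2\dot I=\frac d{dt}\log\det J+2\operatorname{tr}F+\operatorname{tr}(\Sigma J). \tag{8}$$

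The following bound is a standard use of Föllmer's drift [15].

**Lemma 1.** *If $\log\theta$ is $L$-Lipschitz, then $W_2(\pi^\mu_t,\pi_t)\le L\,\|\operatorname{Cov}(X_t,X_0|\mathcal Y_t)\|$.*

*Proof.* Given $\mathcal Y_t$, write $X_0=m_0+B_0\xi$ and $X_t=m_1+B_1\xi$, with $\xi$ a standard Gaussian vector. By (4), changing the prior reweights $\xi$ by $g(\xi)=\theta(m_0+B_0\xi)$.

Put $g_r(x)=\mathbb Eg(x+\sqrt{1-r}\,\xi)$ and let $\beta$ be a Brownian motion. The solution of $d\eta=\nabla\log g_r(\eta)\,dr+d\beta$, $\eta_0=0$, has the reweighted law at $r=1$.

The function $\log g_r(x)$ is an $L$-Lipschitz function of $B_0x$, so its gradient is $B_0^\top z$ with $|z|\le L$. Therefore $|B_1(\eta_1-\beta_1)|\le L\|B_1B_0^\top\|$. ∎

## Appendix II. Proofs

### A. A covariance inequality

**Lemma 2.** *Let $Z$ have a continuous positive density on $\mathbb R$, finite variance and finite entropy. Let $\psi\in C^1$ satisfy $\psi'>0$, $\psi(Z)\in L^2$ and $\mathbb E(\log\psi'(Z))^-<\infty$. Then*
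$$\log\operatorname{Cov}(Z,\psi(Z))\ \ge\ 2\operatorname{Ent}(Z)-\log(2\pi e)+\mathbb E\log\psi'(Z).$$

*Proof.* As in Rioul [16], write $Z=T(\xi)$, with $\xi$ standard Gaussian and $T$ increasing and $C^1$. A change of variables gives $\mathbb E\log T'(\xi)=\operatorname{Ent}(Z)-\frac12\log(2\pi e)$.

Let $\Phi$ be the Gaussian distribution function and put $K(x,y)=\Phi(x\wedge y)-\Phi(x)\Phi(y)\ge0$. Hoeffding's identity [17] gives
$$\operatorname{Cov}(Z,\psi(Z))=\iint T'(x)\,T'(y)\,\psi'(T(y))\,K(x,y)\,dx\,dy.$$
Since $\int K(x,y)\,dy=\operatorname{Cov}(\mathbf 1_{\xi>x},\xi)=\Phi'(x)$, the kernel $K$ is a probability density with standard Gaussian marginals. Jensen's inequality completes the proof. ∎

### B. Proof of Theorem 1 and its corollary

**Step 1: discrete time.** Let $\delta=t/N$ be small enough that $\delta\|f'\|_\infty<1$. Then $\phi(x)=x+\delta f(x)$ is an increasing diffeomorphism. Put $s^2=\sigma^2\delta$, $x_0=X_0$ and
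$$x_{k+1}=\phi(x_k)+\sigma(V_{(k+1)\delta}-V_{k\delta}),\qquad y_k=\delta\,g(k\delta,x_k)+W_{(k+1)\delta}-W_{k\delta},$$
where $g$ is bounded and continuous. Let $\mathcal G_k$ be generated by $y_0,\dots,y_{k-1}$, and define
$$\theta_k(x)=\mathbb E[\theta(x_0)|x_k=x,\mathcal G_k],\qquad A_k=\mathbb E\log\theta_k'(x_k),$$
$$E_k=\operatorname{Ent}(x_k|\mathcal G_k),\qquad i_k=I(x_k;y_k|\mathcal G_k),\qquad \ell_k=\mathbb E\log\phi'(x_k).$$
All conditional densities below are continuous and positive. All entropies are finite, because the variances, the mutual informations and $\operatorname{Ent}(X_0)$ are.

Set $z=\phi(x_k)$ and $\psi=\theta_k\circ\phi^{-1}$. The pair $(y_k,x_{k+1})$ is a function of $x_k$ and fresh noise, so
$$\theta_{k+1}(x)=\mathbb E[\psi(z)|x_{k+1}=x,\mathcal G_{k+1}].$$
The conditional density of $z$ here is proportional to $\rho(z)e^{-(x-z)^2/2s^2}$, where $\rho$ is its density given $\mathcal G_{k+1}$. Differentiating in $x$ gives
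$$\theta_{k+1}'(x)=s^{-2}\operatorname{Cov}(z,\psi(z)|x_{k+1}=x,\mathcal G_{k+1}).$$
By induction, every $\theta_k'$ is positive. Apply Lemma 2 conditionally and take expectations. This shows, again by induction, that $\log\theta_k'(x_k)$ is integrable and that
$$A_{k+1}\ge2\operatorname{Ent}(z|x_{k+1},\mathcal G_{k+1})-\log(2\pi es^2)+A_k-\ell_k.$$

We have $\operatorname{Ent}(z|\mathcal G_{k+1})=E_k-i_k+\ell_k$. Expanding $\operatorname{Ent}(z,x_{k+1}|\mathcal G_{k+1})$ in both orders therefore gives
$$\operatorname{Ent}(z|x_{k+1},\mathcal G_{k+1})=E_k-i_k+\ell_k+\tfrac12\log(2\pi es^2)-E_{k+1}.$$
The terms containing $s$ cancel, and we obtain
$$A_{k+1}+2E_{k+1}\ \ge\ A_k+2E_k+\ell_k-2i_k.$$
Sum over $k$, and apply Lemma 2 once more, to $x_N$ and $\theta_N$ given $\mathcal G_N$. With $C^N=\operatorname{Cov}(x_N,\theta(x_0)|\mathcal G_N)>0$, the result is
$$\mathbb E\log C^N\ \ge\ c_0+\sum_k\ell_k-2\sum_ki_k. \tag{9}$$

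**Step 2: passage to continuous time.** The Euler scheme converges to $X$ in $L^2$, uniformly on $[0,t]$. Hence $\sum\ell_k\to\Lambda_t$.

Bounded Lipschitz functions are dense in $L^2(ds\,\mathbb P(X_s\in dx))$. We can thus choose functions $g=g^N$, along a sequence $N\to\infty$, so that the step processes $h^N_s=g^N(k\delta,x_k)$, $k=\lfloor s/\delta\rfloor$, satisfy
$$\epsilon_N:=\mathbb E\int_0^t|h^N_s-h_s|^2ds\to0.$$
Put $Y^N=\int h^Nds+W$ and $\omega=(X_0,V)$. The path $Y^N$ consists of the increments $y_k$ and independent Brownian bridges. Conditioning on $Y^N$ is therefore equivalent to conditioning on $\mathcal G_N$, and $\sum i_k=I(\omega;Y^N)$.

By the Cameron–Martin formula, the relative entropy between the laws of $(\omega,Y^N)$ and $(\omega,Y)$ is $\epsilon_N/2$. By Pinsker's inequality, we may couple them with the same $\omega$ so that $\mathbb P(Y^N\ne Y)\to0$. This has two consequences.

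First, for any bounded nonanticipating functional $\kappa$, (3) gives
$$2\sum_k i_k\le\mathbb E\int_0^t|h^N_s-\kappa_s(Y^N)|^2ds\ \longrightarrow\ \mathbb E\int_0^t|h_s-\kappa_s(Y)|^2ds.$$
The infimum of the limit over $\kappa$ is $2I_t$. Hence $\limsup\sum i_k\le I_t$.

Second, let $|\zeta(\omega)|\le1$ and write $\mathbb E[\zeta|Y]=G(Y)$ with $|G|\le1$. Then
$$\mathbb E\big|\mathbb E[\zeta|Y^N]-G(Y^N)\big|=\sup_{|\chi|\le1}\mathbb E\big[\chi(Y^N)(\zeta-G(Y^N))\big]\le4\,\mathbb P(Y^N\ne Y).$$
By truncation, $\mathbb E[\zeta^N|Y^N]\to\mathbb E[\zeta|Y]$ in $L^1$ whenever $\zeta^N(\omega)\to\zeta(\omega)$ in $L^1$. Applying this to $x_N$, $\theta(X_0)$ and their product shows that, in probability,
$$C^N\to C^\infty:=\operatorname{Cov}(X_t,\theta(X_0)|\mathcal Y_t).$$

Since $\sup_N\mathbb EC^N<\infty$, the variables $\log^+C^N$ are uniformly integrable. Fatou's lemma for the negative parts, together with (9), now gives
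$$\mathbb E\log C^\infty\ge c_0+\Lambda_t-2I_t.$$
Finally, $\mathbb E\log\mathbb E[\theta(X_0)|\mathcal Y_t]\le0$, so (4) yields (5). ∎

**Proof of the corollary.** Take $\theta\propto2+\tanh x$ and apply Jensen's inequality to (5). This proves the first claim.

For the second, the bounded function $g(x)=x\tilde f(x)/(a\langle x\rangle^2)$ satisfies
$$fg'+\tfrac12\sigma^2g''=\tilde f'+O(\langle x\rangle^{-1}).$$
The scale function of $X$ is bounded, so $|X_t|\to\infty$ almost surely. Dynkin's formula then gives $\int_0^t\mathbb E\tilde f'(X_s)\,ds=o(t)$, and so $\Lambda_t/t\to a$. ∎

### C. Proof of Theorem 2

Put $c=\gamma a$ and $w=1/h'$, and write $w_t=w(X_t)$. From $h'=(1+\gamma x^2)\langle x\rangle^{\gamma-3}$ we find
$$w\asymp\langle x\rangle^{1-\gamma},\quad \frac{xw'}w=1-\gamma+O(\langle x\rangle^{-2}),\quad \frac{w'}w=O(\langle x\rangle^{-1}),\quad \frac{w''}w=O(\langle x\rangle^{-2}). \tag{10}$$
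Also $R:=axh'+\frac12\sigma^2h''-ch=O(\langle x\rangle^{\gamma-2})$.

Call a process *tame* if it is bounded in every $L^m$, $m<\infty$, uniformly in time. The symbol $\zeta_t$ denotes a tame process that may change from line to line.

Since $\gamma<2/3$, we can fix $r$ with
$$\max(0,2\gamma-1)<r<\min(\gamma,1-\gamma).$$
Then $r<1/2$, and we fix $p>2$ with $rp<1$. The variable $X_t$ is centered Gaussian with variance of order $e^{2at}$. Hölder's inequality therefore gives
$$\|\langle X_t\rangle^{-r'}\zeta_t\|_p\le Ce^{-r'at}\qquad\text{for every real }r'\le r. \tag{11}$$

**Step 1: the information.** Define an observer by $d\hat h=-c\hat h\,dt+2c\,dY$, $\hat h_0=0$. Its error $Z=h(X)-\hat h$ satisfies
$$dZ=(-cZ+R(X))\,dt+\sigma h'(X)\,dV-2c\,dW,$$
so $Z$ is tame.

Write $Z_t=Z^\circ_t-2c\int_0^te^{-c(t-s)}dW_s$. The process $Z^\circ$ is independent of $W$. Its $L^2$ norm decays exponentially, by (11) and the bound $|R|+h'\le C\langle x\rangle^{-r}$. The second term has variance at most $2c$. Thus (3) gives
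$$I_t\le\tfrac12\int_0^t\mathbb EZ_s^2\,ds\le ct+C. \tag{12}$$

**Step 2: comparison with a Gaussian law.** We use integration by parts on path space, a method applied to approximate filters by Picard [18]. For deterministic $v\in C^1[0,t]$, set
$$S(v)=-v_0X_0-\sigma^{-1}\int_0^t(\dot v_s-av_s)\,dV_s+\int_0^tv_sh'(X_s)\,dW_s.$$
Replace $(X_0,V,W)$ by
$$\Big(X_0+\epsilon v_0,\ \ V+\frac\epsilon\sigma\int(\dot v-av)\,ds,\ \ W-\int\big(h(X+\epsilon v)-h(X)\big)ds\Big).$$
This changes $X$ into $X+\epsilon v$ and leaves $Y$ unchanged. The Girsanov density that restores the original law has derivative $S(v)$ at $\epsilon=0$. The derivative exists in every $L^m$, because $h'$ and $h''$ are bounded. Hence, for $\varphi\in C_c^\infty$ and $\ell=(\log\theta)'$,
$$\mathbb E\Big[\theta(X_0)\big\{v_t\varphi'(X_t)+(S(v)+v_0\ell(X_0))\varphi(X_t)\big\}\Big|\mathcal Y_t\Big]=0. \tag{13}$$

We use two shifts. The first is $v_s=e^{-a(t-s)}$, for which we write $S(v)=S_t$. Then
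$$dS=-aS\,dt+h'(X)\,dW,\qquad S_0=-X_0.$$
The second shift $u$ solves $\dot u_s-au_s=\sigma^2e^{(a-2c)(t-s)}$ with $u_t=0$. Since $c<a$, it satisfies $|u_s|\le Ce^{(a-2c)(t-s)}$.

Define the $\mathcal Y_t$-measurable variables $\hat x=h^{-1}(\hat h_t)$ and $q=2c\,w(\hat x)^2$, and set
$$\Gamma=qS_t+S(u)+(qe^{-at}+u_0)\,\ell(X_0).$$
Let $\mathbb E^\mu$ denote expectation weighted by $\theta(X_0)$. Add $q$ times (13) for the first shift to (13) for the second. The result says that, almost surely, $\pi^\mu_t$ has an absolutely continuous density $\rho$ with
$$q\rho'(x)/\rho(x)=\mathbb E^\mu[\Gamma|X_t=x,\mathcal Y_t].$$

For $\nu=\mathcal N(\hat x,q)$, the inequalities of Talagrand [19] and Gross [20] state that
$$W_2^2(\rho,\nu)\le2q\,\mathrm{KL}(\rho\|\nu)\le\int\big|q\rho'/\rho+x-\hat x\big|^2\rho\,dx.$$
Thus $W_2^2(\pi^\mu_t,\nu)\le\mathbb E^\mu[\Xi^2|\mathcal Y_t]$, where $\Xi=X_t-\hat x+\Gamma$. Both $\theta(X_0)$ and its reciprocal have all moments. The Cauchy–Schwarz, Jensen and Hölder inequalities give
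$$\mathbb EW_2(\pi^\mu_t,\nu)\le\big(\mathbb E[\theta(X_0)\Xi^2]\ \mathbb E[1/\theta(X_0)]\big)^{1/2}\le C\|\Xi\|_p. \tag{14}$$

**Step 3: cancellation in $\Xi$.** We first check that $w_tS_t$ is tame. Given $X$, it is Gaussian with the tame mean $-w_te^{-at}X_0$ and variance $\int_0^te^{-2a(t-s)}(w_t/w_s)^2ds$. Every $L^m$ norm of $\langle X_t\rangle/\langle X_s\rangle$ is $O(e^{a(t-s)})$. The $L^m$ norms of this variance are therefore at most $C\int_0^te^{-2c(t-s)}ds\le C$.

Define
$$M_t=\sigma\int_0^te^{(a-2c)(t-s)}dV_s,\qquad D_t=w_tZ_t+2c\,w_t^2S_t-M_t.$$
By (10), for $j=1,2$,
$$d(w_t^j)=w_t^j\big[(j(a-c)+O(\langle X\rangle^{-2}))\,dt+O(\langle X\rangle^{-1})\,dV\big].$$
Apply Itô's formula to $D$. Because $wh'=1$, the $dW$ terms cancel, and the term $\sigma\,dV$ in $w\,dZ$ cancels against $dM$. The term $wR$ and the covariation rate $\sigma^2w'/w$ are both $O(\langle X\rangle^{-1})$. What remains is
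$$dD=(a-2c)D\,dt+\alpha\,dt+\beta\,dV,\qquad |\alpha|+|\beta|\le C\langle X\rangle^{-\gamma}(1+|Z|+|wS|).$$
By (11), $\|\alpha_s\|_p+\|\beta_s\|_p\le Ce^{-ras}$. Since $ra>2c-a$, Duhamel's formula and the Burkholder–Davis–Gundy inequality give
$$\|D_t\|_p\le Ce^{(a-2c)t}. \tag{15}$$

The shift $u$ was chosen so that $S(u)+M_t=-u_0X_0+\int_0^tu_sh'(X_s)\,dW_s$. Since $\|h'(X_s)\|_p\le Ce^{-ras}$, the same argument gives
$$\|S(u)+M_t\|_p\le Ce^{(a-2c)t}. \tag{16}$$

At the point $h(x)$, the first two derivatives of $h^{-1}$ are $w(x)$ and $w(x)w'(x)=O(\langle x\rangle^{1-2\gamma})$. Moreover, $\langle h^{-1}(y)\rangle\asymp\langle y\rangle^{1/\gamma}$. For $y$ between $h(X_t)$ and $\hat h_t$, the ratio $\langle y\rangle/\langle h(X_t)\rangle$ and its reciprocal are at most $2\langle Z_t\rangle$. Taylor's formula therefore yields
$$X_t-\hat x=w_tZ_t+\langle X_t\rangle^{1-2\gamma}\zeta_t,\qquad q=2c\,w_t^2+w_t\langle X_t\rangle^{1-2\gamma}\zeta_t.$$
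In particular, $\|q\|_p\le Ce^{2(a-c)t}$. Since $wS$ is tame, we obtain
$$\Xi=D_t+(S(u)+M_t)+\langle X_t\rangle^{1-2\gamma}\zeta_t+(qe^{-at}+u_0)\,\ell(X_0).$$
By (11), (15), (16) and the boundedness of $\ell$, each term has $L^p$ norm $O(e^{(a-2c)t})$.

**Step 4: conclusion.** The law $\nu$ does not depend on $\mu$. Apply (14) to $\mu$ and to $\pi_0$ and use the triangle inequality. This proves the upper bound in part 2.

Theorem 1 and (12) give the lower bound in part 2. Theorem 1 and the upper bound, applied to $\mu=\mathcal N(1,1)$, give $I_t\ge ct-C$, which completes part 1.

Finally, the Gaussian law maximizes entropy for a given variance, so
$$\mathbb E\log\operatorname{Var}(X_t|\mathcal Y_t)\ge2\operatorname{Ent}(X_t)-2I_t-\log(2\pi e)\ge2at-2I_t.$$
Part 3 follows from (12) and Jensen's inequality. ∎

### D. Proof of Theorem 3

The process $U$ solves an autonomous linear equation. Let $m$ be its dimension and $F_u$ its drift matrix, so that $\operatorname{tr}F_u=\mathcal H$. In parts 1 and 2 we apply Appendix I to $U$.

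**Part 1.** Choose a scaled real Jordan basis in which $F_u=\bigoplus F_i$ and
$$F_i+F_i^\top\succeq2(\lambda_i-\eta)\,\mathrm{Id}.$$
Here $\lambda_i$ is the real part of the eigenvalues of $F_i$, and $0<\eta<\frac12\min\lambda_i$ is arbitrary.

On $[0,1]$, let $J$ interpolate linearly between $P_0^{-1}$ and $\kappa\,\mathrm{Id}$. This is admissible for large $\kappa$, since $F_u+F_u^\top\succeq0$. For $t\ge1$, let
$$J_t=\kappa\bigoplus_i e^{-(\lambda_i-2\eta)(t-1)}\,\mathrm{Id}.$$
On the $i$th block, $\dot J+JF_u+F_u^\top J\succeq\lambda_iJ$, so this is admissible too. By (6),
$$\dot\Psi=\Big(\bigoplus_i\big((\lambda_i-2\eta)\mathrm{Id}-F_i^\top\big)-\Sigma J\Big)\Psi.$$
The direct sum has symmetric part at most $-\eta\,\mathrm{Id}$ and trace $-2m\eta$, and $\|J_t\|$ is integrable. Thus $\Psi_t\to0$, and (7) gives $I_t=(\mathcal H/2+m\eta)t+O(1)$.

The vector $X_0$ is a linear function of $U_0$ plus a vector independent of $(U,Y)$. Hence $\operatorname{Cov}(U_t,X_0|\mathcal Y_t)$ is bounded. The stable component of $X_t$ has bounded variance, so its conditional covariance with $X_0$ is also bounded. Lemma 1, applied to the full signal, shows that the sensor stabilizes.

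**Part 2.** The prior with $\theta\propto e^{z\cdot U_0}$ shifts the posterior mean of $U_t$ by $\Psi_tP_0z$. Stabilization for all $z$ forces $\Psi_t$ to be bounded, and (7) gives the claim.

**Part 3.** Let $\mu_j^\pm\in\mathcal M$ have densities proportional to $1+(U_0^j)^\pm$. The difference of these two functions is $U_0^j$. By (4),
$$\|\operatorname{Cov}(U_t,U_0|\mathcal Y_t)\|\le C\big(1+\mathbb E[|U_0|\,|\,\mathcal Y_t]\big)\sum_{j,\pm}W_2(\pi_t^{\mu_j^\pm},\pi_t).$$
For a stabilizing sensor, Jensen's inequality bounds the expected logarithm of the left side from above, uniformly in $t$.

On the other hand, $U_t=e^{F_ut}U_0$. The maximum entropy inequality gives
$$\mathbb E\log\det\operatorname{Cov}(U_t,U_0|\mathcal Y_t)=\mathcal Ht+\mathbb E\log\det\operatorname{Var}(U_0|\mathcal Y_t)\ge\mathcal Ht-2I_t-C.$$
Since $\det B\le\|B\|^m$, the claim follows. ∎

### E. Proof of Theorem 4

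Trading growth against damping by rotation is the mechanism of Arnold, Crauel and Wihstutz [21]. Here the rotation has to be produced by the choice of sensor alone. We work first with one pair, so that $F=\operatorname{diag}(1,-b)$ and $\Sigma=\mathrm{Id}$.

**Step 1: a sensor that exchanges the modes.** Let $R_\phi$ be the rotation by the angle $\phi$. Put
$$\omega=\tfrac{3\pi}2,\qquad D=\tfrac{\sqrt5\,\pi}2\operatorname{diag}(1,-1),\qquad S^0(r)=R_{\omega r}DR_{-\omega r}.$$
The flow of $\dot z=-S^0z$ is $R_{\omega r}\exp(-r(D+\omega R_{\pi/2}))$. Since $(D+\omega R_{\pi/2})^2=-\pi^2\mathrm{Id}$, its value at $r=1$ is $-R_{3\pi/2}=R_{\pi/2}$.

Set $S(r)=\chi'(r)S^0(\chi(r))$ with $\chi(r)=3r^2-2r^3$. The matrix $S$ is symmetric, vanishes at $r=0$ and $r=1$, and has the same flow at time one.

Let $J_*=\kappa\,\mathrm{Id}-F$, and take $J=J_*+S$ on a unit time interval. The right side of (6) equals
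$$\dot S+(\kappa\,\mathrm{Id}+S)^2-F^2.$$
Fix $\kappa\ge b$ so large that this matrix and $J$ are positive definite, and that $e^{-\kappa}(\kappa+b)\le\kappa-1$.

By (8), this interval multiplies $\Psi$ on the left by $e^{-\kappa}J_*^{-1}R_{\pi/2}J_*$. It thus exchanges the two rows of $\Psi$, with factors of modulus at most one.

**Step 2: the schedule.** For pair number $i\in\{0,\dots,k-1\}$, put $T_0=0$ and $T_j=2^{jk+i}$ for $j\ge1$. Each cycle has three phases.

- On $[T_{j-1},T_j-2]$, make no observation.
- On $[T_j-2,T_j-1]$, move $J$ linearly to $J_*$.
- On $[T_j-1,T_j]$, perform the exchange.

Without observations, $J$ stays diagonal, with
$$\dot J_u=-2J_u-J_u^2,\qquad \dot J_v=J_v(2b-J_v).$$
The bounds $0<J_u\le\kappa-1$ and $2b\le J_v\le\kappa+b$ are preserved. In the second phase we therefore have $\dot J\succeq0$ and $2FJ+J^2\succeq0$. The whole curve is admissible.

**Step 3: forgetting.** Outside the exchanges, $F-PH^\top H$ is diagonal, with entries at most $1$ and $-b$. Let $\alpha_j,\beta_j$ be the norms of the $u$-row and the $v$-row of $\Psi_{T_j}$, and put $\Delta_j=T_{j+1}-T_j$. Then
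$$\alpha_{j+1}\le e^{-b(\Delta_j-1)}\beta_j,\qquad \beta_{j+1}\le e^{\Delta_j}\alpha_j.$$
For $j\ge1$ we have $\Delta_{j+1}=2^k\Delta_j$ and $\Delta_j\ge12$. Since $b=2^{k+1}$,
$$\beta_{j+2}\le e^{\Delta_{j+1}}\alpha_{j+1}\le e^{-2^k(\Delta_j-2)}\beta_j\le\beta_j/2.$$
Hence $\beta_j\to0$ and $e^{\Delta_j}\alpha_j\to0$.

On $[T_j,T_{j+1}]$ we have $\|\Psi_t\|\le C(e^{\Delta_j}\alpha_j+\beta_j)$, so $\Psi_t\to0$. For the full signal, $\Psi_t$ is block diagonal with one such block per pair. Lemma 1 and (7) give stabilization and the asserted uniform convergence.

**Step 4: the information.** A pair supplies information only on the intervals $[T_j-2,T_j]$. At the start of such an interval, $J_v\ge2b$ and $1/J_u\le\frac32e^{2(T_j-T_{j-1})}$. By (8), the interval contributes at most $T_j-T_{j-1}+C$.

By time $t$, the pair has therefore supplied at most $T+O(\log t)$, where $T$ is the largest of its times $T_j$ not exceeding $t+2$. For different pairs, the nonzero values of $T$ are distinct powers of two, so their sum is at most $2(t+2)$. Information is additive over the independent pairs, and hence $I_t\le2t+O(\log t)$. ∎
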